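# The Age-Energy Tradeoff with a Finite Battery and Random Transmission Delay: Optimal Thresholds and Large-Battery Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with a battery of $B$ units, charged by Poisson energy arrivals, sends status updates one at a time over a channel with i.i.d. delays and immediate acknowledgments. For zero delay, a monotone threshold policy is known to be optimal, and its full-battery threshold equals the minimum average age. We extend this theorem to random delays and unbounded non-decreasing age penalties, under one integrability condition, and obtain all thresholds from a scalar recursion. Under smoothness and moment conditions, we then find three large-battery regimes. When energy is the limiting resource, the optimal cost has an asymptotic expansion to all orders. For zero delay and unit harvesting rate, the minimum average age is $\frac12+\frac{\pi^2}{2L^2}+\frac{\pi^4}{9L^4}+O(L^{-5})$, where $L-B$ is a constant.

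**Index Terms:** Age of Information; age-energy tradeoff; threshold policy; transmission delay; battery capacity; asymptotic expansion

## I. INTRODUCTION

The Age of Information (AoI) [1] describes how stale a destination's knowledge of a source is. If the freshest update delivered by time $t$ was generated at time $U(t)$, the age is $\Delta(t)=t-U(t)$. A source that chooses its own update times is limited both by transmission delay and by its energy supply.

Random delay has been studied under long-run constraints. Yates [2] considered an average harvesting rate. Sun et al. [3] and Sun and Cyr [4] found the optimal policy under an average sampling rate. It has a single threshold, and there is no battery state to track.

Optimal policies for finite batteries have been found under zero delay. The unit battery was solved in [5], [6]. For any capacity $B$, Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu [7] proved that a monotone threshold policy is optimal and that its full-battery threshold equals the minimum AoI. Arafa et al. [8] proved this independently and expressed the other thresholds through the minimum AoI. Nonlinear penalties were treated in [9], which also notes the resemblance to [4]. For large $B$, the sharpest published estimate we know is in [6], where a policy comes within $O((\log B/B)^2)$ of the infinite-battery age.

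This paper strengthens the main theorem of [7] as follows.

- The zero-delay assumption is removed. For i.i.d. delays satisfying an integrability condition, with immediate acknowledgments and no preemption, a monotone threshold policy is optimal. The full-battery threshold plus the mean delay equals the minimum AoI, and there is a companion identity at every other nonzero level (Theorems 1 and 2).
- Under smoothness and moment conditions, and when energy is the limiting resource, the optimal cost is expanded to all orders in $1/B$. The optimal thresholds follow a cotangent profile (Theorem 3). This applies in particular to the model of [7] (Corollary 1).
- Under the same smoothness and moment conditions, delay produces a phase transition. At a nondegenerate critical point the inverse-square constant is divided by four, and beyond that point the loss is exponentially small in $B$ (Theorem 4).

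## II. SYSTEM MODEL

Energy units arrive according to a Poisson process $N_H$. Time is scaled so that its rate is $\mu_H=1$. The battery holds $B\ge1$ units, and overflow is lost.

Update $k$ is generated and sent at time $Z_k$, when it consumes one unit. It is delivered and acknowledged at $D_k=Z_k+S_k$. The delays $S_k\ge0$ are i.i.d. copies of a random variable $S$ and are independent of $N_H$. A transmission cannot be interrupted. We take $Z_0=0$ and write $X_k=Z_k-Z_{k-1}$. The age is $\Delta(t)=t-Z_k$ on $[D_k,D_{k+1})$, and $\Delta(t)=t$ before $D_0$.

Let $E_k\in\{0,\dots,B-1\}$ be the battery level just after update $k$. Until the next update, the available energy is
$$E(t)=\min\{E_k+N_H(t)-N_H(Z_k),\,B\}.$$

**Definition 1.** A policy is *online* if $Z_{k+1}\ge D_k$, each update finds at least one unit in the battery, and each $Z_{k+1}$ is a stopping time for the observed arrivals and acknowledgments. Independent randomization is allowed. The set of online policies is $\Pi$.

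Let $p:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded. The problem is
$$\bar p_B^*=\inf_{\Pi}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tp(\Delta(t))\,dt.\tag{1}$$
For $p(a)=a$ we write $\bar\Delta_B^*$. The model of [7] is $p(a)=a$ and $S=0$.

As in [4], let $f(a)=\mathbb E[p(a+S)]$. Throughout the paper we assume
$$\mathbb E\int_0^{S\vee Y}f(a)\,da<\infty,\tag{2}$$
where $\vee$ denotes the maximum and $Y$ is a unit exponential independent of $S$. This makes $f$ and $\mathbb E[S]$ finite. For $p(a)=a$, it says that $\mathbb E[S^2]<\infty$.

## III. MAIN RESULTS

**Definition 2.** A *monotone threshold policy* has thresholds $\tau_1\ge\dots\ge\tau_B$ and update times
$$Z_{k+1}=\inf\{t\ge D_k:\ E(t)\ge1,\ t-Z_k\ge\tau_{E(t)}\}.$$

To construct the thresholds, put $\theta(q)=\inf\{a\ge0:f(a)\ge q\}$ and, for $j\ge0$,
$$G_j(q)=\int_0^\infty\frac{e^{-a}a^j}{j!}\Big[\Pr(S>a)\,(q-f(a))+\Pr(S\le a)\,(q-f(a))^+\Big]da.\tag{3}$$
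These functions are convex and non-decreasing. Their sum converges absolutely to
$$G(q)=\mathbb E\int_0^{S\vee\theta(q)}(q-f(a))\,da.$$
Since $G(f(0^+))\le0$ and $G(q)\to\infty$, the function $G$ has a largest zero $\beta\ge f(0^+)$. Also define
$$H(q)=q-G_0(q)=\int_0^\infty e^{-a}\big[\Pr(S>a)f(a)+\Pr(S\le a)\min\{q,f(a)\}\big]da.$$
It is continuous and increases strictly to $H_\infty=\int_0^\infty e^{-a}f(a)\,da<\infty$.

Given $\lambda\ge\beta$, set $x_n=\lambda$ for $n\le0$. For $n\ge1$, as long as $R_n<H_\infty$, define $x_n$ by
$$H(x_n)=R_n:=\lambda+\sum_{j\ge1}G_j(x_{n-j}).\tag{4}$$
This recursion does not involve $B$.

**Theorem 1.** For each $B\ge1$ there is exactly one $\lambda=\lambda_B>\beta$ such that $R_n<H_\infty$ for $1\le n<B$ and $R_B=H_\infty$. The sequence $\lambda_B$ is strictly decreasing. At $\lambda=\lambda_B$, the numbers $q_\ell=x_{B-\ell}$ satisfy $q_1>\dots>q_B=\lambda_B$.

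**Theorem 2.** The monotone threshold policy $\tau_\ell^*=\theta(q_\ell)$ solves (1), and $\bar p_B^*=\lambda_B$. If $p$ is continuous, then $\tau_1^*>\dots>\tau_B^*$ and
$$\bar p_B^*=\mathbb E[p(\tau_B^*+S)],\tag{5}$$
$$\bar p_B^*=f(\tau_\ell^*)-\sum_{j\ge0}G_j\big(f(\tau^*_{\min\{\ell+j,B\}})\big),\qquad 1\le\ell<B.\tag{6}$$
In particular, $\bar\Delta_B^*=\tau_B^*+\mathbb E[S]$ when $p(a)=a$.

For $S=0$, (5) is Theorem 3 of [7] and of [9]. If also $p(a)=a$, then (6) is another form of the threshold characterization in [8].

The large-battery results need more regularity.

**Condition (S).** All moments of $S$ are finite. The functions $f$ and $a\mapsto\Pr(S\le a)$ are $C^\infty$ on $(0,\infty)$, and $f'>0$ there.

For $p(a)=a$, this covers zero, exponential, gamma and lognormal delays. It excludes a constant positive delay.

The regime is determined by
$$\rho=\mathbb E[S\vee\theta(\beta)].$$
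This is the energy harvested per update under the policy of [4] that is optimal when energy is free. If $\rho<1$, let $t_*$ be the unique solution of $\mathbb E[S\vee t_*]=1$. If $\rho\ge1$, let $t_*=\theta(\beta)$. Put
$$X_*=S\vee t_*,\qquad \sigma=\Pr(S\le t_*),\qquad \lambda_\infty=\frac{\mathbb E\int_0^{X_*}f(a)\,da}{\mathbb E[X_*]}.$$
When $\sigma>0$, which is automatic for $\rho<1$, put
$$A=\frac{\pi^2f'(t_*)\,(\mathbb E[X_*^2])^2}{2\sigma}.$$

**Theorem 3.** Assume (S) and $\rho<1$. There are constants $c_0,d_4,d_5,\dots$ such that, with $L=B+c_0$ and for every $K\ge3$,
$$\bar p_B^*=\lambda_\infty+\frac A{L^2}+\sum_{k=4}^K\frac{d_k}{L^k}+O(L^{-K-1})\qquad(B\to\infty).\tag{7}$$
Moreover, uniformly in $1\le\ell\le B$, with $w=\min\{\ell,B+1-\ell\}$,
$$\tau_\ell^*=t_*+\frac{\pi\,\mathbb E[X_*^2]}{\sigma B}\cot\frac{\pi\ell}{B+1}+O\Big(\frac{\log(1+w)}{w^2}\Big).\tag{8}$$

**Theorem 4.** Assume (S).

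(a) If $\rho=1$ and $\sigma>0$, then
$$\bar p_B^*=\beta+\frac A{4B^2}+O\Big(\frac{\log B}{B^3}\Big).$$

(b) If $\rho>1$, let $z$ be the unique root in $(0,1)$ of $z=\mathbb E[e^{-(1-z)X_*}]$. Then $cz^B\le\bar p_B^*-\beta\le Cz^B$ for constants $c,C>0$.

For the model of [7], we also compute the coefficient $d_4$.

**Corollary 1.** For zero delay and harvesting rate $\mu_H$, there is an absolute constant $c_0$ such that
$$\bar\Delta_B^*=\frac1{\mu_H}\left[\frac12+\frac{\pi^2}{2(B+c_0)^2}+\frac{\pi^4}{9(B+c_0)^4}+O(B^{-5})\right].$$

The idea behind Theorem 3 is that two fixed points of (4) merge and disappear at $\lambda=\lambda_\infty$. The capacity $B$ is the number of steps needed to cross the resulting bottleneck. The inverse square-root law for such crossings is classical (see [10]), as is the formal approximation of a map by a flow [11]. The additional work here is to handle the infinite memory of (4) and to control both ends of the battery to all orders.

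## IV. NUMERICAL RESULTS

Table I gives rounded solutions of (4) for the model of [7]. They are illustrations and are not used in the proofs. The last column is $\hat c_B=\pi/\omega+\pi\omega/9-B$, where $\omega=(2\bar\Delta_B^*-1)^{1/2}$. Corollary 1 implies $\hat c_B=c_0+O(B^{-2})$. Extrapolation suggests $c_0\approx3.26$, but this value is not proved.

**Table I.** Zero delay, $p(a)=a$, $\mu_H=1$.

| $B$ | $\tau_1^*$ | $\tau_2^*$ | $\tau_3^*$ | $\tau_4^*$ | $\tau_5^*$ | $\bar\Delta_B^*$ | $\hat c_B$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.90 | – | – | – | – | 0.9012 | 2.82 |
| 2 | 1.48 | 0.72 | – | – | – | 0.7198 | 2.97 |
| 3 | 1.58 | 1.14 | 0.64 | – | – | 0.6435 | 3.05 |
| 4 | 1.64 | 1.24 | 1.00 | 0.60 | – | 0.6023 | 3.10 |
| 5 | 1.67 | 1.30 | 1.10 | 0.93 | 0.58 | 0.5771 | 3.14 |

For exponential delay and $p(a)=a$, one finds $\rho\approx1.307\,\mu_H\mathbb E[S]$. The transition therefore occurs at $\mu_H\mathbb E[S]\approx0.765$.

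## V. CONCLUSION

The link between the full-battery threshold and the optimal age survives random transmission delay, and one recursion gives an optimal policy for every capacity. Under Condition (S), the recursion also gives the cost of a finite battery: to all orders for $\rho<1$, to leading order at a nondegenerate critical point, and up to constant factors for $\rho>1$. We have not found a closed form for $c_0$.

## REFERENCES

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," *IEEE ISIT*, 2015.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[4] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, 2019. arXiv:1812.07241.

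[5] B. T. Bacinoglu and E. Uysal-Biyikoglu, "Scheduling status updates to minimize age of information with an energy harvesting sensor," *IEEE ISIT*, 2017.

[6] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, no. 1, 2018.

[7] B. T. Bacinoglu, Y. Sun, E. Uysal-Biyikoglu, and V. Mutlu, "Achieving the age-energy tradeoff with a finite-battery energy harvesting source," *IEEE ISIT*, 2018. arXiv:1802.04724.

[8] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[9] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," *J. Commun. Netw.*, 2019. arXiv:1905.06679.

[10] C. Kuehn, "Scaling of saddle-node bifurcations: Degeneracies and rapid quantitative changes," *J. Phys. A*, vol. 42, 045101, 2009.

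[11] F. Takens, "Normal forms for certain singularities of vectorfields," *Ann. Inst. Fourier*, vol. 23, 1973.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed., Wiley, 1968, ch. XIII.

[13] S. Campanato, "Proprietà di una famiglia di spazi funzionali," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1964.

## APPENDIX

### A. The Proof of Theorem 1

At $\lambda=\beta$, the identity $G(\beta)=0$ gives $x_n=\beta$ and $R_n=H(\beta)<H_\infty$ for all $n$. Note also that $G_1$ is strictly increasing and unbounded on $[\beta,\infty)$.

Set $\lambda_0=\infty$. Suppose that on $[\beta,\lambda_{n-1})$ all $x_i$ with $i<n$ are defined, continuous and non-decreasing in $\lambda$, and that $x_{n-1}\to\infty$ at the right endpoint. This holds for $n=1$. Then $R_n$ is continuous, strictly increasing and unbounded on this interval, so it equals $H_\infty$ at exactly one point $\lambda_n\in(\beta,\lambda_{n-1})$. The function $x_n=H^{-1}(R_n)$ is defined precisely on $[\beta,\lambda_n)$ and continues the induction.

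For $\lambda>\beta$ we have $H(x_1)-H(x_0)=G(\lambda)>0$. For $n\ge1$,
$$H(x_{n+1})-H(x_n)=\sum_{j\ge1}\big[G_j(x_{n+1-j})-G_j(x_{n-j})\big].$$
Induction gives $x_0<x_1<\dots<x_{B-1}$. ∎

### B. The Proof of Theorem 2

We use a verification argument with relative values. Write $\lambda=\lambda_B$, so that $q_\ell=\lambda$ for $\ell\ge B$. In this proof only, set $q_0=\lambda$. Define $h_\ell=\sum_{i>\ell}(q_i-\lambda)$ for $\ell\ge-1$. This vanishes for $\ell\ge B-1$.

**One interval.** Condition on the history when an update is sent, leaving $e$ units. Let $S$ be its delay, $N(a)$ the number of arrivals in the next $a$ time units, and $Y$ the time to the first arrival. The next inter-update time $X$ is at least $X_{\min}$, where $X_{\min}=S$ if $e\ge1$ and $X_{\min}=S\vee Y$ if $e=0$.

The next post-update level $e'$ satisfies
$$h_{e'}=h_e+q_e-\lambda-\sum_{i=0}^{N(X)-1}(q_{e+i}-\lambda).$$
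If $\mathbb E[X]<\infty$, the compensation formula for the Poisson process gives, for any function $g\ge0$,
$$\mathbb E\Big[\int_0^Xg(a)\,da-\lambda X+h_{e'}\Big]-h_e=q_e-\lambda+\mathbb E\int_0^X\big(g(a)-q_{e+N(a)}\big)da.\tag{9}$$

Take $g=f$, and let $X^\circ$ be the time chosen by the threshold policy. After $X_{\min}$, the last integrand is non-decreasing, negative before $X^\circ$, and nonnegative after $X^\circ$. Thus $X^\circ$ minimizes the integral on every path. By (3) and the independence of $S$ and $N$, the right side of (9) at $X^\circ$ equals
$$q_e-\lambda-\sum_{j\ge0}G_j(q_{e+j})\quad(e\ge1),\qquad H_\infty-\lambda-\sum_{j\ge1}G_j(q_j)\quad(e=0).$$
Both expressions vanish, by (4) and $R_B=H_\infty$.

Next fix $a_0\ge\tau_1^*$ with $p(a_0)\ge q_1$, and put $W=S\vee Y\vee a_0\ge X^\circ$. For $K\ge q_1$, let $p_K=\min\{p,K\}$ and $f_K(a)=\mathbb E[p_K(a+S)]$. With $g=f_K$, the last integrand in (9) is nonnegative after $W$. Compare with $g=f$ at the time $\min\{X,W\}\ge X_{\min}$. For every feasible $X$, the right side of (9) with $g=f_K$ is then at least $-\delta_K$, where
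$$\delta_K=\mathbb E\int_0^W(f-f_K)\,da.$$
By (2) and dominated convergence, $\delta_K\to0$.

**Summing the intervals.** Fix $T>0$ and let $\nu=\min\{k:Z_k\ge T\}$. Energy causality gives $\nu\le B+N_H(T)$. The event $\{k\le\nu\}$ is known when update $k-1$ is sent, so (9) can be summed over $k\le\nu$.

Let $W_k$ be the variable $W$ for interval $k$. For every $M$,
$$\mathbb E[W_\nu]\le M+(B+T)\,\mathbb E(W-M)^+.$$
Hence $\mathbb E[W_\nu]=o(T)$, uniformly over policies.

With $P(x)=\int_0^xp$, integrating between deliveries and rearranging gives
$$\int_0^{D_\nu}p(\Delta(t))\,dt=\sum_{k=1}^\nu\big[P(X_k+S_k)-P(S_k)\big]+P(S_\nu).$$
Since $S_k$ is independent of $(Z_0,\dots,Z_k)$,
$$\mathbb E\int_0^{D_\nu}p(\Delta(t))\,dt=\mathbb E\sum_{k=1}^\nu\int_0^{X_k}f(a)\,da+\mathbb E[P(S)].\tag{10}$$
The last term is finite by (2). The same identity holds for $p_K$ and $f_K$.

For the threshold policy, $Z_\nu\le T+W_\nu$. By (9) and (10), its expected cost on $[0,T]$ is at most $\lambda\mathbb E[Z_\nu]+O(1)\le\lambda T+o(T)$.

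Now take any online policy, and modify it to update as early as possible from time $T$ onward. Its cost on $[0,T]$ is unchanged, and $D_\nu-T\le W_\nu+S_\nu$. Therefore
$$\mathbb E\int_0^Tp(\Delta)\,dt\ge\mathbb E\int_0^{D_\nu}p_K(\Delta)\,dt-K\,\mathbb E[W_\nu+S_\nu]\ge\lambda T-\delta_K(B+T)-o(T).$$
Divide by $T$, let $T\to\infty$, and then let $K\to\infty$. This proves optimality.

If $p$ is continuous, then so is $f$, and $f(\tau_\ell^*)=q_\ell$. The remaining claims follow from Theorem 1 and (4). ∎

### C. Lemmas for Theorems 3 and 4

From now on (S) holds, $B$ is large, and $x_n$ is evaluated at $\lambda_B$. Positive constants $c,C$ do not depend on $B$, $n$ or $\ell$. We write $\asymp$ for equality up to such constants. A sequence is *rapidly decreasing* if it is $O(j^{-K})$ for every $K$.

For $q>f(0^+)$, differentiating (3) gives, with $\theta=\theta(q)$,
$$G_j'(q)=\Pr\big(N_H(S\vee\theta)>j\big),\qquad G_j''(q)=\frac{e^{-\theta}\theta^j}{j!}\,\frac{\Pr(S\le\theta)}{f'(\theta)}.$$
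On compact subsets of $(f(0^+),\infty)$, each derivative of positive order is therefore uniformly rapidly decreasing in $j$. On such sets $G_1'\ge c$ and $H'\ge c$.

Put
$$q_*=f(t_*),\quad g_j=G_j'(q_*),\quad V(x)=\lambda_\infty-x+G(x),\quad \varepsilon=\varepsilon_B=\lambda_B-\lambda_\infty,\quad y_n=x_n-q_*.$$
The function $V$ is convex, with $V(q_*)=0$ and $V'(q)=\mathbb E[S\vee\theta(q)]-1$. If $\rho<1$, then $\beta<\lambda_\infty<q_*$. If $\rho\ge1$, then $f(0^+)<\beta=\lambda_\infty=q_*$. In both cases $V\ge0$ on $[\lambda_\infty,\infty)$.

**Lemma 1.** We have $\varepsilon>0$, and all $x_n$ with $n<B$ lie in a fixed interval $J=[\lambda_\infty,Q]$ with $Q>q_*$. Moreover,
$$\sum_{n=1}^{B-1}\big(\varepsilon+V(x_n)\big)\le C,\qquad y_n\le C(y_{n-1}^++\varepsilon)\ \ (1\le n<B),\qquad y_{B-1}\ge c.\tag{11}$$

*Proof.* If $\lambda_B\le\lambda_\infty$, induction in (4) gives $x_n\le q_*$ and $R_n\le H(q_*)$. This contradicts $R_B=H_\infty$. The latter equation also gives
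$$G_1(x_{B-1})\le H_\infty-\beta-\sum_{j\ge2}G_j(\beta),$$
which supplies $Q$.

Rewrite (4) as
$$\varepsilon+V(x_n)=\sum_{j\ge1}\big[G_j(x_n)-G_j(x_{n-j})\big].\tag{12}$$
Summed over $n$, the right side telescopes to at most $\sum_jj\,[G_j(Q)-G_j(\lambda_\infty)]<\infty$. In particular, $\varepsilon\le C/B$.

Finally, $R_n\le H(q_*)+\varepsilon+Cy_{n-1}^+$ for $1\le n\le B$. Taking $n<B$ and $n=B$ gives the last two bounds. ∎

For the rest of this subsection, assume $\rho\le1$ and $\sigma>0$. Then $\sum_jg_j=1$. Define
$$b=\sum_jjg_j=\tfrac12\mathbb E[X_*^2],\qquad \kappa=\tfrac12V''(q_*)=\frac{\sigma}{2f'(t_*)},$$
so that $A=\pi^2b^2/\kappa$. Write $y=x-q_*$ and $r(x)=|y|+\sqrt\varepsilon$. On $J$ we have $\varepsilon+V\asymp r^2$. In the next lemma, $\varepsilon$ is a free parameter in a small interval $[0,\varepsilon_0]$.

**Lemma 2.** There is a smooth function $v(x,\varepsilon)\ge0$, vanishing for $x$ outside a compact interval $I\subset(f(0^+),\infty)$, with the following properties.

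(i) On $J$, $v=(\varepsilon+V)/u$, where $u$ is smooth and positive and $u(q_*,0)=b$.

(ii) The flow $\phi_s$ of $\dot x=v$ satisfies $0<\partial_x\phi_s\le C(1+|s|)^2$. Each derivative of $\phi_s$ in $(x,\varepsilon)$ is bounded by a polynomial in $|s|$.

(iii) For every $K$, uniformly in $x\in J$ and $\varepsilon$,
$$x-\sum_{j\ge0}G_j(\phi_{-j}(x))=\lambda_\infty+\varepsilon+O(r(x)^K).$$

*Proof.* Let $M_k=\sum_jj^k\,(G_j-G_j(q_*))$. Consider the following equation for a formal power series $u$ in $(y,\varepsilon)$:
$$u=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\,\partial_x\mathcal D^{k-1}M_k,\qquad \mathcal D=\frac{\varepsilon+V}{u}\,\partial_x.\tag{13}$$
Give $y$ weight one and $\varepsilon$ weight two. Since $\varepsilon+V$ has order two, term $k$ has order at least $k-1$, and the constant term on the right is $b$. Changing $u$ at order $s\ge1$ changes the right side only at orders at least $s+1$. Thus (13) has a unique solution with constant term $b$.

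By Borel's lemma, every formal series is the Taylor series of a smooth function. Choose a positive smooth $u$ with the series just found. Let $v=\chi\,(\varepsilon+V)/u$, where $\chi\ge0$ is a smooth cutoff that equals one near $J$ and is supported in a compact interval $I\subset(f(0^+),\infty)$. This gives (i). From here on, $\mathcal D=v\,\partial_x$.

A nonnegative $C^2$ function on $\mathbb R$ satisfies Glaeser's inequality $v_x^2\le2v\sup|v_{xx}|$. Hence $v^{-1/2}$ changes at a bounded rate along nonconstant trajectories. As $v$ is bounded,
$$\partial_x\phi_s(x)=\frac{v(\phi_s(x))}{v(x)}\le C(1+|s|)^2.$$
At zeros of $v$, this derivative equals one. Every other derivative of the flow solves the same linear variational equation, with a source that is a polynomial in lower derivatives with bounded coefficients. Variation of constants and induction give (ii).

Similarly, $v\le Cr^2$ shows that $1/r$ changes at a bounded rate along trajectories. So $r(\phi_s(x))\le C(1+|s|)\,r(x)$ on $I$. The coefficients of the operator $\mathcal D^K$ have order at least $K$. Hence $|\mathcal D^KG_j|\le\gamma_jr^K$ on $I$, with $\gamma_j$ rapidly decreasing. Taylor's formula in the time variable now gives
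$$x-\sum_jG_j(\phi_{-j}(x))=x-G(x)+\sum_{k=1}^{K-1}\frac{(-1)^{k-1}}{k!}\mathcal D^kM_k+O(r^K).$$
Multiplying (13) by $v$ shows that the last sum is $\varepsilon+V+O(r^K)$. This proves (iii). ∎

Return to $\varepsilon=\varepsilon_B$. For $n<B$, put
$$r_n=r(x_n),\qquad w_n=\max\{1,\min\{n,B-n\}\},\qquad e_n=x_{n-1}-\phi_{-1}(x_n).$$

**Lemma 3.** For every $K$, we have $|e_n|\le C_Kr_n^2w_n^{-K}$ for all $n<B$, and
$$\int_{x_{n-1}}^{x_n}\frac{dx}{v}=1+O(w_n^{-K}),\qquad1\le n<B.\tag{14}$$

*Proof.* We start with three rough bounds:
$$r_n^2\le C/w_n,\qquad 0\le x_n-x_{n-1}\le Cr_n^2,\qquad r_n\le Cr(x)\ \text{ for }x\in[x_{n-1},x_n].\tag{15}$$
The first follows from the sum in (11) and the monotonicity of $x_n$. The second follows by keeping only $j=1$ in (12). The third is immediate if $y_n\le0$, and otherwise follows from (11).

These bounds give $|e_n|\le Cr_n^2$ and $1/r_n\le1/r_{n-1}+C$. Hence $r_{n-i}\le C(1+i)r_n$. Since $w_n\le(1+i)w_{n-i}$, the weights $\Omega_n=w_n^K/r_n^2$ satisfy
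$$\Omega_n\le C(1+i)^{K+2}\,\Omega_{n-i}.$$
Convolution with a fixed rapidly decreasing sequence indexed by $i\ge0$ is therefore bounded, uniformly in $B$, in the norm $\|e\|=\sup_{n<B}\Omega_n|e_n|$. For each $B$, $\|e\|$ is finite.

Next use the telescoping identity
$$x_{n-j}-\phi_{-j}(x_n)=\sum_{i=0}^{j-1}\Big[\phi_{i+1-j}(x_{n-i-1})-\phi_{i+1-j}\big(\phi_{-1}(x_{n-i})\big)\Big].\tag{16}$$
Subtract (4) from Lemma 2(iii) at $x=x_n$, and apply the mean value theorem to $G_j$ and to each term of (16). For $1\le n<B$, this gives
$$\sum_{i\ge0}a_{n,i}\,e_{n-i}=O(r_n^{2K+2})=O(1/\Omega_n).$$
Here $a_{n,i}=\sum_{j>i}G_j'\,\partial_x\phi_{i+1-j}$, with the derivatives evaluated at intermediate points.

By Lemma 2(ii), the $a_{n,i}$ are dominated by one rapidly decreasing sequence in $i$. As $w_n\to\infty$ with $i,j$ fixed, (15) shows that $\varepsilon\to0$ and that the intermediate points tend to $q_*$. Thus $a_{n,i}\to a_i:=\sum_{j>i}g_j$, and by dominated convergence
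$$\sum_i(1+i)^{K+2}|a_{n,i}-a_i|\to0.$$
Use this where $w_n\ge W$, and use $|e_{n-i}|\le C(1+i)^2r_n^2$ where $w_n<W$. For every $W\ge2$ we obtain
$$\|a*e\|\le CW^K+\eta(W)\|e\|,$$
where $\eta(W)\to0$ as $W\to\infty$, uniformly in $B$.

The generating function $a(\zeta)=\sum_ia_i\zeta^i$ satisfies $a(1)=b>0$ and
$$(1-\zeta)\,a(\zeta)=\sum_{j\ge1}g_j(1-\zeta^j).$$
Since $g_1>0$, the right side has positive real part for $|\zeta|\le1$, $\zeta\ne1$. So $1/a$ is analytic in the disc and smooth on its closure, and its coefficients decrease rapidly. It follows that $\|e\|\le C\|a*e\|$. Fixing $W$ large gives $\|e\|\le C$.

Finally, $\int_{\phi_{-1}(x_n)}^{x_n}dx/v=1$. By (15) and the flow bound in Lemma 2, $v\ge cr_n^2$ between $x_{n-1}$ and $\phi_{-1}(x_n)$. This proves (14). ∎

Summing (14) and using $q_1\ge q_*+c$ gives
$$\int_{q_\ell}^Q\frac{dx}v=\ell+O(1),\qquad1\le\ell\le B.\tag{17}$$
Also, $1/v=b/(\varepsilon+\kappa y^2)+O(1/r)$ on $J$. So for $q_*\le x\le Q$,
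$$\int_x^Q\frac{dx'}v=\frac b{\sqrt{\kappa\varepsilon}}\operatorname{arccot}\big(y\sqrt{\kappa/\varepsilon}\big)+O\big(\log(2+1/r(x))\big).\tag{18}$$

### D. The Proof of Theorem 3

**Step 1: the crossing time.** Here $q_*$ is interior to $J$. We show that $\mathcal T(\varepsilon)=\int_Jdx/v$ has an asymptotic expansion
$$\mathcal T(\varepsilon)\sim\frac\pi{\sqrt\varepsilon}\sum_{i\ge0}\alpha_i\varepsilon^i+\sum_{i\ge0}\alpha_i'\varepsilon^i,\qquad\alpha_0=\frac b{\sqrt\kappa}.\tag{19}$$

The part of the integral away from $q_*$ is smooth in $\varepsilon$. Near $q_*$, use the smooth coordinate $\zeta=\operatorname{sgn}(y)\sqrt V$. That part becomes
$$\int_{-\zeta_0}^{\zeta_0}\frac{\psi(\zeta,\varepsilon)}{\varepsilon+\zeta^2}\,d\zeta,\qquad\psi=u\,\frac{dx}{d\zeta}.$$
Expand $\psi$ to total degree $2k+1$. The remainder divided by $\varepsilon+\zeta^2$ has $k$ bounded derivatives in $\varepsilon$, so it contributes a polynomial plus $O(\varepsilon^k)$. Odd powers of $\zeta$ contribute zero. The power $\zeta^{2i}$ contributes $\pi(-\varepsilon)^i/\sqrt\varepsilon$ plus a smooth function of $\varepsilon$. This proves (19). It also shows that $\sum\alpha_i\varepsilon^i$ is obtained by putting $\zeta^2=-\varepsilon$ in the even part of $\psi$.

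Since $q_B\to\lambda_\infty<q_*$, equation (17) gives $\mathcal T(\varepsilon_B)=B+O(1)$. Hence
$$\frac{\pi b}{\sqrt{\kappa\varepsilon_B}}=B+O(1).\tag{20}$$

**Step 2: the thresholds.** Suppose $q_\ell\ge q_*$. From $v\le Cr^2$ and (17) we get $1/r(q_\ell)\le C\ell$. Equations (17), (18) and (20) then give
$$\operatorname{arccot}\big((q_\ell-q_*)\sqrt{\kappa/\varepsilon}\big)=\frac\pi{B+1}\big[\ell+O(\log(1+\ell))\big].$$
In particular $\ell\le B/2+O(\log B)$, so $\ell\asymp w$. For large $w$, the mean value theorem for the cotangent yields
$$q_\ell-q_*=\frac{\pi b}{\kappa B}\cot\frac{\pi\ell}{B+1}+O\Big(\frac{\log(1+w)}{w^2}\Big).\tag{21}$$
For bounded $w$, this holds because both sides are bounded. If $q_\ell<q_*$, the same argument applies from the other end, using $\int_{\lambda_\infty}^{q_\ell}dx/v=B-\ell+O(1)$. Expanding $\theta$ about $q_*$ turns (21) into (8).

**Step 3: the two ends of the battery.** It remains to expand the bounded quantity $C_B=\mathcal T(\varepsilon_B)-B$.

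**Lemma 4.** For every $k\ge1$ there is a polynomial $P$ of degree at most $k$ such that $C_B=P(\varepsilon_B)+O(B^{-2k-1})$.

*Proof.* Consider a block $B_0\le B\le4B_0$ with $B_0$ large. Let $m=\lceil B_0^\delta\rceil$, where $\delta\in(0,1/2)$ will be chosen later. Call a quantity *negligible* if it is $O(B_0^{-K})$ for every $K$. Call it *moderate* if it is $O(m^a)$ for some exponent $a$ that may depend on $k$ but not on $\delta$. Vectors carry the maximum norm.

*A finite system.* By (21) and monotonicity, the vector $U_B=(x_1,\dots,x_m;q_1,\dots,q_m)$ lies in the box $\mathcal K$ defined by
$$\lambda_\infty\le x_n\le q_*-c/m,\qquad q_*+c/m\le q_\ell\le\min\{Q,\,q_*+C/\ell\}.$$
Here $c$ and $C$ do not depend on $\delta$. By (14), $C_B$ differs negligibly from $\Gamma(U_B,\varepsilon_B)$, where
$$\Gamma(U,\varepsilon)=\int_{\lambda_\infty}^{x_m}\frac{dx}v+\int_{q_m}^Q\frac{dx}v-2m.$$

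With $\lambda=\lambda_\infty+\varepsilon$, define $\mathcal F(U,\varepsilon)\in\mathbb R^{2m}$ to have the components
$$x_n-\lambda-\sum_{j\ge0}G_j(x_{n-j})\quad(1\le n\le m),$$
$$q_\ell-\lambda-\sum_{j\ge0}G_j(q_{\ell+j})\quad(1\le\ell<m),\qquad H_\infty-\lambda-\sum_{j\ge1}G_j(q_j).$$
In these expressions, $x_n$ means $\lambda$ for $n\le0$, and $q_{m+i}$ is replaced by $\phi_{-i}(q_m)$ for $i\ge1$.

For the true solution, (16) and Lemmas 2 and 3 give
$$|q_{m+i}-\phi_{-i}(q_m)|\le C_K(1+i)^{K+3}m^{-K}.$$
Since $G_j'$ decreases rapidly, $\mathcal F(U_B,\varepsilon_B)$ is negligible.

On $\mathcal K\times[0,\varepsilon_0]$, the derivatives of $\mathcal F$ and $\Gamma$ up to order $k+1$ are moderate. For $\mathcal F$ this follows from Lemma 2(ii). For $\Gamma$ it follows from $v\ge c/m^2$ on the ranges of integration.

*Inverting the linearization.* We claim that any average of $\partial_U\mathcal F$ over points of $\mathcal K\times[0,\varepsilon_0]$ has a moderate inverse. The matrix is block diagonal, with one block for $x$ and one for $q$. Write $\xi$ for the unknown and $s$ for the right side of the corresponding linear system.

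The $x$ block is triangular. In each row, the coefficients coming from the $G_j'$ sum to at most $\sum_jg_j=1$, and the diagonal entry is at least $c$. Thus $|\xi_n|\le\max_{i<n}|\xi_i|+C|s_n|$, and the inverse is $O(m)$.

In the $q$ block, rows $1\le\ell<m$ read
$$(1-g_{\ell,0})\,\xi_\ell=\sum_{j=1}^{m-\ell}g_{\ell,j}\,\xi_{\ell+j}+\eta_\ell\,\xi_m+s_\ell.$$
Convexity of $G_j$, the definition of $\mathcal K$ and Lemma 2(ii) give
$$g_{\ell,j}\ge g_j,\qquad\sum_{j\ge0}g_{\ell,j}\le1+C/\ell,\qquad1-g_{\ell,0}\ge c,\qquad0\le\eta_\ell\le C.$$
Therefore
$$|\xi_\ell|\le(1+C/\ell)\max_{i>\ell}|\xi_i|+C(|\xi_m|+|s_\ell|).$$
Since $\prod_{\ell\le m}(1+C/\ell)$ is moderate, these rows give $\xi=\xi'+\xi_m\xi''$, where $\xi'$ is a moderate linear function of $s$. The vector $\xi''$ is moderate and solves the homogeneous rows with $\xi''_m=1$.

By downward induction, $\xi''_\ell$ is at least the probability that a renewal process with step law $g_j/(1-g_0)$, $j\ge1$, visits $m-\ell$. This law has finite mean and positive mass at one. The visit probabilities are thus positive, and by the renewal theorem [12] they converge to the reciprocal of the mean. Hence $\xi_1''\ge c$.

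The entries of the last row all have the same sign, and the first has modulus at least $g_1$. After substituting $\xi=\xi'+\xi_m\xi''$, the coefficient of $\xi_m$ in that row has modulus at least $cg_1$. This determines $\xi_m$ with a moderate bound and proves the claim.

*Polynomial approximation on a block.* Put $\hat U=U_B-U_{B_0}$ and $\hat\varepsilon=\varepsilon_B-\varepsilon_{B_0}=O(B_0^{-2})$. Integrate the derivative of $\mathcal F$ along the segment joining the two solutions. The claim then gives $\hat U=O(m^aB_0^{-2})$.

Now expand $\mathcal F$ to degree $k$ about $(U_{B_0},\varepsilon_{B_0})$ and apply the inverse Jacobian. This gives
$$\hat U=\Psi(\hat U,\hat\varepsilon)+O(m^aB_0^{-2k-2}),$$
where $\Psi$ is a polynomial with moderate coefficients, no constant term, and no term linear in $\hat U$ alone. Start from the approximation $\hat U\approx0$ and substitute it into $\Psi$ repeatedly. Each substitution gains a factor $B_0^{-2}$ in the error, at the price of a moderate factor. After $k$ substitutions, $\hat U$ is a polynomial in $\hat\varepsilon$ with moderate coefficients, up to $O(m^aB_0^{-2k-2})$.

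Insert this into the Taylor expansion of $\Gamma$, and absorb the powers above $k$ into the error. Choose $\delta$ so that $a\delta\le1$ for the final exponent $a$. We obtain a polynomial $P_{B_0}$ of degree at most $k$ with
$$C_B=P_{B_0}(\varepsilon_B)+O(B_0^{-2k-1}),\qquad B_0\le B\le4B_0.$$

*Joining the blocks.* We use a dyadic argument in the manner of Campanato [13]. The difference $P_{B_0}-P_{2B_0}$ is $O(B_0^{-2k-1})$ at the points $\varepsilon_B$ with $2B_0\le B\le4B_0$. By (20), these points are $O(B_0^{-2})$, and $k+1$ of them are pairwise at least $cB_0^{-2}$ apart. By Lagrange interpolation, the coefficients of $\varepsilon^i$ in the two polynomials differ by $O(B_0^{2i-2k-1})$.

For $i\le k$, these bounds are summable over powers of two. So the coefficients converge along powers of two, and their distances from the limits obey the same bounds. The limiting polynomial is the required $P$. ∎

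**Step 4: inversion.** By (19) and Lemma 4, there are constants $c_i$ such that, with $\varepsilon=\varepsilon_B$,
$$B+c_0\sim\frac\pi{\sqrt\varepsilon}\sum_{i\ge0}\alpha_i\varepsilon^i+\sum_{i\ge1}c_i\varepsilon^i.$$
Thus $1/L$ has an asymptotic power series in $\sqrt\varepsilon$ with a nonzero linear term and no quadratic term. Reverting this series and squaring gives an asymptotic power series for $\varepsilon$ in $1/L$. It begins
$$\varepsilon=\frac{\pi^2\alpha_0^2}{L^2}+\frac{2\pi^4\alpha_0^3\alpha_1}{L^4}+O(L^{-5}).\tag{22}$$
Since $\pi^2\alpha_0^2=A$, this proves (7). ∎

### E. The Proof of Theorem 4

In both parts, $q_*=\lambda_\infty=\beta$.

(a) Apply (17) and (18) at $\ell=B$, where $q_B-q_*=\varepsilon$. They give
$$B=\frac{\pi b}{2\sqrt{\kappa\varepsilon}}+O\big(\log(1/\varepsilon)\big).$$
Solving for $\varepsilon$ proves the claim.

(b) We have $g_0<1<\rho=\sum_jg_j$, so $\sum_jg_jz^j=1$ has a unique root in $(0,1)$. It is the stated $z$, because
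$$\sum_jg_jz^j=\frac{1-\mathbb E[e^{-(1-z)X_*}]}{1-z}.$$

The sequence $y_n$ is non-decreasing and equals $\varepsilon$ for $n\le0$. Convexity and Taylor's formula, applied to (4) with $G(\beta)=0$, give
$$0\le y_n-\sum_{j\ge0}g_jy_{n-j}\le\varepsilon+Cy_n^2,\qquad1\le n<B.\tag{23}$$
The left inequality and induction give $y_n\ge\varepsilon z^{-n}$. Since $y_{B-1}\le Q$, we get $\varepsilon\le Cz^B$.

For the other direction, convexity gives $V(x_n)\ge(\rho-1)y_n$. Hence (11) implies $\sum_{n=1}^{B-1}y_n\le C$ and $y_n\le Cy_{n-1}$. Let $m_n=\max_{0\le i\le n}z^iy_i$. Multiply the right inequality in (23) by $z^n$ and use $\sum_{j\ge1}g_jz^j=1-g_0$. This gives
$$m_n\le(1+Cy_n)\,m_{n-1}+C\varepsilon z^n.$$
Since $m_0=\varepsilon$, it follows that $m_{B-1}\le C\varepsilon$. Finally, $y_{B-1}\ge c$ gives $\varepsilon\ge cz^B$. ∎

### F. The Proof of Corollary 1

By scaling, take $\mu_H=1$. Then $\beta=\rho=0$, $t_*=q_*=1$, $\lambda_\infty=1/2$ and $V=y^2/2$. The factorial moments of the Poisson law give
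$$M_1'=\frac{x^2}2,\qquad M_2'=\frac{x^3}3+\frac{x^2}2,\qquad M_3'=\frac{x^4}4+x^3+\frac{x^2}2.$$
Up to weight two, equation (13) reads
$$u=M_1'-\tfrac12(vM_2')'+\tfrac16\big(v(vM_3')'\big)'.$$

Put $W=\varepsilon+y^2/2$, so that $v=W/u$. Let subscripts on $u$ and $v$ denote weights. Then
$$u_0=\tfrac12,\qquad v_2=2W,\qquad u_1=y-\tfrac56y=\tfrac y6,\qquad v_3=-\tfrac23yW,$$
$$u_2=\frac{y^2}2-\frac12\Big(\frac56v_3+2yv_2\Big)'+\frac7{24}(v_2v_2')'=-\frac{y^2}{18}-\frac59W.$$

Here $\zeta=y/\sqrt2$ and $\psi=\sqrt2\,u$. Setting $y^2=-2\varepsilon$ in the even part of $\psi$ gives $\alpha_0=1/\sqrt2$ and $\alpha_1=\sqrt2/9$. The two coefficients in (22) are therefore $\pi^2/2$ and $\pi^4/9$. ∎
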